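# UNIFORMLY GOOD RULES FOR BANDITS WITH COVARIATES: A DENJOY–CARLEMAN DICHOTOMY

Claude

*Autonomous unpublished manuscript*

*Abstract:* Lai and Robbins (1985) built the asymptotic theory of multi-armed bandits on "uniformly good" rules, whose regret at every instance grows more slowly than every power of the horizon $n$. Kim, Lai and Xu (2020) carried this definition over to parametric and nonparametric bandits with covariates. With continuous covariates it is not clear that any rule satisfies it, because the known subpolynomial regret bounds assume a margin or gap condition that can fail even for polynomial mean rewards. We settle the existence question for all Denjoy–Carleman smoothness classes, with any number of arms and covariates. A uniformly good rule exists if and only if the class is quasianalytic; otherwise the best regret exponent is $1/2$. For real-analytic mean rewards, one rule has polylogarithmic regret at every instance. For analytic parametric families, regret $O(\omega_n\log n)$ is attainable at every parameter for any $\omega_n\to\infty$, and the factor $\omega_n$ cannot be removed. No margin, identifiability or eigenvalue condition is used, and no regularity is assumed of the regions where the arms are optimal.

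*Key words and phrases:* contextual bandits, $\epsilon$-greedy randomization, leading arm transitions, margin condition, quasianalytic classes, resolution of singularities.

## 1. Introduction and Background

Robbins (1952) showed that sparse forced sampling makes the regret of a two-armed bandit $o(n)$. Lai and Robbins (1985) asked for much more, namely regret $o(n^a)$ for every $a>0$ at every instance. They called such rules *uniformly good* and found the smallest regret that these rules can have. Instance-wise optimality has since been defined relative to this class of rules. Without covariates, upper confidence bounds show that the class is not empty.

In the problem with covariates, which goes back to Woodroofe (1979), one observes $x_t$, selects an arm $\phi_t\in\{1,\dots,k\}$, and receives a reward $y_t$ with mean $\mu_{\phi_t}(x_t)$. Put $\mu=(\mu_1,\dots,\mu_k)$ and $\Delta_j^\mu=\max_i\mu_i-\mu_j$. Kim, Lai and Xu (2020) consider the regret over a covariate set $B$,

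$$R_n(\mu,B)=\mathbb E\sum_{t=1}^n\Delta^\mu_{\phi_t}(x_t)\,I_{\{x_t\in B\}},\tag{1.1}$$

and call a rule uniformly good over $B$ if

$$R_n(\mu,B)=o(n^a)\quad\text{for every }a>0\text{ and every instance}.\tag{1.2}$$

We omit $B$ when it is the whole covariate space. This paper determines when (1.2) can be achieved.

Sections 1.1 and 1.2 review earlier work, and Section 1.3 states the answer. Section 2 gives the lower bound, constructs the rule, and treats analytic mean rewards. Section 3 turns to parametric families. The remaining proofs are in the Supplementary Material.

### 1.1 Margin conditions and minimax rates

A margin condition with exponent $\alpha$ says that the two best arms differ by a positive amount at most $s$ with probability $O(s^\alpha)$. For Woodroofe's one-parameter model, Goldenshluger and Zeevi (2009) found minimax regret of order $\log n$ when $\alpha=1$ and $n^{(1-\alpha)/2}$ when $\alpha<1$. The logarithmic bounds for linear models of Goldenshluger and Zeevi (2013) and Bastani, Bayati and Khosravi (2021) assume $\alpha=1$, together with conditions that make the design informative.

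In the nonparametric setting, Yang and Zhu (2002) proved consistency. For $p$ covariates and Hölder smoothness $\beta\le1$, Rigollet and Zeevi (2010) and Perchet and Rigollet (2013) obtained the rate $n^{1-\beta(1+\alpha)/(2\beta+p)}$. Hu, Kallus and Mao (2022) extended it to $\beta>1$, up to logarithms, under a further condition that excludes cusps in the regions where the arms are optimal.

As $\beta\to\infty$ this exponent tends to $(1-\alpha)/2$. The difference $\mu_2-\mu_1=(x-\frac12)^d$ has $\alpha=1/d$. Thus for some polynomial instances these results guarantee little more than $\sqrt n$.

### 1.2 Instance-wise theory and leading arm transitions

Asymptotically optimal rules are known for linear models with finitely many covariate values (Hao, Lattimore and Szepesvári, 2020; Tirinzoni et al., 2020), and more generally for finitely many decisions (Dong and Ma, 2023). The first of these papers leaves continuous covariates as an open direction. Foster et al. (2021) obtain logarithmic regret for general function classes under a uniform gap and a bound on a complexity measure.

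Kim, Lai and Xu (2020) locate the difficulty at *leading arm transitions*, where the best arm changes. They state that the regret there has order $(\log n)^2$ in parametric models, and they suggest the same order for smooth nonparametric ones. Requirement (1.2), however, covers every instance, including those whose transitions have tangencies, cusps or multiple branches.

For example, suppose $\mu_2-\mu_1=(x-\frac12)^3$. An error of $t^{-1/2}$ in the intercept moves the estimated transition by $t^{-1/6}$. This costs order $t^{-2/3}$ at time $t$, and order $n^{1/3}$ in total. A rule that knew the zero to be triple could locate it much more accurately, as the simple zero of the second derivative. We show that quasianalytic instances in any dimension fall into countably many types for which such a remedy exists, and that a suitable type can be learned cheaply.

### 1.3 Denjoy–Carleman classes and the main result

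Let $k\ge2$ and $X=[0,1]^p$. An *instance* consists of $\mu$, a covariate distribution $H$, and reward distributions, subject to the following conditions.

(a) The $x_t$ are i.i.d. with distribution $H$, whose density on $X$ is bounded above and bounded away from zero.

(b) Given the past and $(x_t,\phi_t)=(x,j)$, the law of $y_t$ depends only on $(x,j)$. For some $\sigma>0$ it satisfies $\mathbb E e^{s(y_t-\mu_j(x))}\le e^{\sigma^2s^2/2}$ for all $s,x,j$.

Rules may randomize. They are not given $H$, $\sigma$ or the horizon.

Let $1\le M_0\le M_1\le\cdots$ be a log-convex sequence. The *Denjoy–Carleman class* $\mathcal C_M$ consists of the functions $f$ that are smooth on a neighborhood of $X$ and satisfy there, for some $A$ depending on $f$,

$$|\partial^\alpha f|\le A^{|\alpha|+1}\,|\alpha|!\,M_{|\alpha|}\quad\text{for all multi-indices }\alpha.\tag{1.3}$$

The choice $M_r\equiv1$ gives the real-analytic functions, and $M_r=(r!)^a$ gives the Gevrey classes. The class is *quasianalytic* if its members are determined by their Taylor series at a point. By the Denjoy–Carleman theorem (Rudin, 1987, Chapter 19), this happens exactly when

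$$\sum_{r\ge0}\frac{M_r}{(r+1)M_{r+1}}=\infty.\tag{1.4}$$

If (1.4) fails, some nonzero compactly supported function on $\mathbb R$ satisfies (1.3).

**Theorem 1.** *Let the mean rewards range over $\mathcal C_M$.*

*(i) If (1.4) holds, there is a uniformly good rule.*

*(ii) Suppose (1.4) fails. For every rule, every Borel set $B\subset X$ with nonempty interior and every positive sequence $\eta_n\to0$, there is an instance at which $R_n(\mu,B)$ is not $O(\eta_n\sqrt n)$. Some rule has $R_n(\mu)\le n^{1/2+o(1)}$ at every instance.*

For $M_r=\{\log(r+e)\}^{ar}$, the best regret exponent is therefore $0$ when $0\le a\le1$ and $1/2$ when $a>1$. Part (ii) also shows that no rule is uniformly good for the twice differentiable mean rewards considered by Kim, Lai and Xu. The main work is in part (i).

## 2. Theory of Uniformly Good Rules

Throughout, $c$ and $C$ are positive constants that may change from line to line. For $h=(h_1,\dots,h_k)$, the norms $\|h\|_\infty$ and $\|h\|_2$ are the maxima over $j$ of the supremum norm and the Lebesgue $L^2$ norm on $X$. Closures and compactness refer to $\|\cdot\|_\infty$.

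### 2.1 Lower bounds over a covariate set

All our lower bounds use uniform $H$ and standard normal noise. Arms $3,\dots,k$, if present, are given a fixed constant mean far below the others. For any rule and any $\mu,\nu$,

$$R_n(\mu,B)+R_n(\nu,B)\ge\frac n2\,\Gamma\,e^{-I_n},\tag{2.1}$$

where

$$\Gamma=\int_B\min_j(\Delta_j^\mu+\Delta_j^\nu)\,dx,\qquad I_n=\frac12\,\mathbb E_\mu\sum_{t\le n}(\mu_{\phi_t}-\nu_{\phi_t})^2(x_t).$$

Indeed, given any history before time $t$, the two conditional expected losses add up to at least $\Gamma$. The two laws $P,Q$ of that history have Kullback–Leibler divergence at most $I_n$, so $\int\min(dP,dQ)\ge\frac12e^{-I_n}$ (Tsybakov, 2009, Lemma 2.6).

To obtain a single bad instance we use a *category principle*. Let $\tau\mapsto\mu^\tau$ be continuous on a complete metric space, and suppose $R_n(\mu^\tau,B)=O(r_n)$ for every $\tau$, where $r_n>0$. Each $R_n(\mu^\tau,B)$ is continuous in $\tau$, by Pinsker's inequality. Baire's theorem then gives a nonempty open set of $\tau$ on which $R_n(\mu^\tau,B)\le Cr_n$ for all $n$, with a single $C$.

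*Proof of the lower bound in Theorem 1(ii).* Take a nonzero compactly supported $g_0$ satisfying (1.3), translated so that its support begins at $0$. Put $g(u)=\int_{-\infty}^ug_0^2$. Choose a box inside $B$ and disjoint intervals $[a_l,a_l']$ in its first side. The functions $b_l(u)=g(u-a_l)g(a_l'-u)$ are nonnegative, have these intervals as supports, and satisfy (1.3) with a common $A$.

Choose integers $n_l$ with $\sum n_l^{-1/2}<\infty$ and $l\eta_{n_l}\le\int b_l$. For $\tau\in\{-1,1\}^{\mathbb N}$ and $x=(x_1,\dots,x_p)$, let

$$\mu_1^\tau=0,\qquad\mu_2^\tau(x)=\sum_l\tau_l\,n_l^{-1/2}b_l(x_1).$$

These functions belong to $\mathcal C_M$. If two sequences differ only in place $l$, then $I_{n_l}\le C$ and $\Gamma\ge cn_l^{-1/2}\int b_l$. By (2.1), their regrets at time $n_l$ add up to at least $c\,l\,\eta_{n_l}\sqrt{n_l}$. Every nonempty open set contains such pairs for all large $l$, so the category principle gives the claim. ∎

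### 2.2 $\epsilon$-greedy least squares and selection of a piece

Let $\pi_\nu(x)$ be the smallest $j$ maximizing $\nu_j(x)$, and define

$$\ell(\mu,\nu)=\int_X\Delta^\mu_{\pi_\nu(x)}(x)\,dx,\qquad\|h\|_\lambda^2=\int_Xh_{\pi_\lambda(x)}(x)^2\,dx.$$

Thus $\ell(\mu,\nu)$ is the loss from acting on $\nu$ when $\mu$ is true. The seminorm $\|\cdot\|_\lambda$ measures only what is observed when acting on $\lambda$. The next proposition takes the place of a margin condition.

**Proposition 1.** *Under (1.4), $\mathcal C_M^k$ is a countable union of relatively compact sets, called pieces. Each piece $\mathcal F$ has a constant $\kappa>0$ and nondecreasing integers $D_m\ge m+2$, with $D_m=2^{o(m)}$, such that the following hold for all large $m$.*

*(a) Every $2^{-m/2}$-separated subset of $\mathcal F$ has at most $\exp(CD_m^{p+1})$ elements.*

*(b) If $\mu\in\overline{\mathcal F}$ and $\nu,\lambda\in\mathcal F$ satisfy $\|\nu-\mu\|_2<D_m^{-\kappa}$ and $\|\lambda-\mu\|_2<D_m^{-\kappa}$, then*

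$$\ell(\mu,\nu)\le D_m^\kappa\left(\|\nu-\mu\|_\lambda^2+2^{-m}\right).\tag{2.2}$$

*For the analytic class, $D_m=O(m)$.*

*The rule for one piece.* Let $\mathcal N_m$ be a maximal $2^{-m/2}$-separated subset of $\mathcal F$, and fix $\nu^1\in\mathcal F$. The rule $\psi_{\mathcal F}$ runs in epochs $m=1,2,\dots$ of $2^m$ rounds. In epoch $m$ it pulls a uniformly random arm with probability

$$\epsilon_m=\min\{1/2,\;2^{-m}D_{m+1}^{2\kappa+p+2}\},$$

and otherwise pulls $\pi_{\nu^m}(x_t)$. It then chooses $\nu^{m+1}\in\mathcal N_m$ to minimize $\sum(y_t-\nu_{\phi_t}(x_t))^2$, summed over that epoch.

*Selection of a piece.* Let $\mathcal F_1,\mathcal F_2,\dots$ be relatively compact sets of continuous mean vectors, with associated rules $\psi_1,\psi_2,\dots$. Given $\omega_n\to\infty$, choose nondecreasing positive integers $b_m\to\infty$ with $b_m\le m+1$ and $b_m\le\max(1,\inf_{n\ge2^m}\omega_n)$.

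Stage $m\ge0$ consists of the times $2^m\le t<2^{m+1}$. Its first $b_m$ rounds are *pilot* rounds, in which the arm is uniformly random. Put $N_m=b_0+\dots+b_m$ and $\tau_m=\{(m+1)/N_m\}^{1/3}$. Let $i_m$ be the least $i$ for which some $\nu\in\mathcal F_i$ satisfies

$$\Big|\frac1{N_m}\sum_{\text{pilot }t}I_{\{\phi_t=j\}}\,x_t^\alpha\,\big(y_t-\nu_j(x_t)\big)\Big|<\tau_m\quad\text{for all }j\text{ and }|\alpha|\le m.\tag{2.3}$$

Take $i_m=1$ if there is no such $i$. The rest of the stage is given to $\psi_{i_m}$. Each $\psi_i$ keeps its own clock and sees only its own rounds. Choosing the first compatible set from a countable list is a device of Cover (1973) and Dembo and Peres (1994).

**Lemma 1.** *Let $\mu\in\bigcup_i\mathcal F_i$, and let $i^*$ be the least $i$ with $\mu\in\overline{\mathcal F_i}$. The regret of the combined rule at time $n$ exceeds that of $\psi_{i^*}$ by at most $O(\omega_n\log n)$.*

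The rule of Theorem 1(i) is this combination of the rules $\psi_{\mathcal F}$, with $\omega_n=\log n$.

### 2.3 Polylogarithmic regret for analytic mean rewards

**Theorem 2.** *Let the mean rewards range over all functions real-analytic on a neighborhood of $X$.*

*(i) The rule of Section 2.2 has $R_n(\mu)=O((\log n)^{\gamma(\mu)})$ at every instance, for some finite $\gamma(\mu)$.*

*(ii) If $p\ge2$, then for every rule and every $\gamma$ there is an instance at which $R_n(\mu)$ is not $O((\log n)^\gamma)$.*

With two or more covariates, the exponent of the logarithm must therefore depend on the instance. Neither $(\log n)^2$ nor any other fixed power describes the cost of leading arm transitions.

## 3. Parametric Families and Concluding Remarks

Call a family $\{\mu^\theta:\theta\in\Theta\}$, with $\Theta\subset\mathbb R^q$, *analytic* if each $\mu_j^\theta(x)$ is real-analytic in $(\theta,x)$ on a neighborhood of $\Theta\times X$. Examples include polynomial and logistic regression, shifted sinusoids, and neural networks with sigmoid or softplus activations. Arms may share parameters, and $\theta$ need not be identifiable.

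**Theorem 3.** *(i) For every analytic family and every $\omega_n\to\infty$, some rule has $R_n(\mu^\theta)=O(\omega_n\log n)$ at every instance.*

*In (ii) and (iii), $p=1$, $k=2$, $H$ is uniform and the noise is standard normal.*

*(ii) For the family $\mu_1^\theta=0$, $\mu_2^\theta=x(\theta-x)$, $0\le\theta\le1$, every uniformly good rule has $R_n(\mu^0)/\log n\to\infty$.*

*(iii) For the family $\mu_1^\theta=-(x-\theta)_+$, $\mu_2^\theta=-(\theta-x)_+$, $\frac13\le\theta\le\frac23$, and any $a<1/3$, no rule has $R_n(\mu^\theta)=O(n^a)$ at every $\theta$.*

Taking $\omega_n=\log\log n$ in part (i) shows that the lower bound $C(\theta)(\log n)^2$ in Theorem 1(ii) of Kim, Lai and Xu (2020) cannot hold with $C(\theta)>0$ in any analytic family satisfying (a) and (b). Part (ii) shows that the rate in part (i) is the best possible. Part (iii) shows that a single ReLU unit per arm, or a linear spline with a free knot, already rules out uniformly good rules. Finite dimension is thus neither necessary nor sufficient for their existence.

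Our upper bounds hold instance by instance, as (1.2) requires. Their constants cannot be uniform, since two constant arms at distance $n^{-1/2}$ force regret of order $\sqrt n$. The rules establish what is statistically possible, and we do not claim that they can be computed efficiently. We have not determined leading constants, or the best exponent in Theorem 2 when $p=1$.

---

# Supplementary Material

Distances in $\mathbb R^p$ are taken in the maximum norm. We write $[S]_\rho$ for the closed $\rho$-neighborhood of $S$, so that $[x]_\rho$ is a cube, and we put $\|f\|_{K,S}=\max_{|\alpha|\le K}\sup_S|\partial^\alpha f|$. Condition (1.4) is assumed unless stated otherwise.

## S1 Background literature and rigidity of transitions

**Definition.** Let $K\ge2$ be an integer and $S$ a compact set. A family of smooth functions on $[S]_{1/K}$ is *$K$-rigid on $S$* if the following holds for all members $f,g$, all $x\in S$ and all $0<\rho\le1/K$. If $\delta=\|f-g\|_{K,[x]_\rho}\le\rho^{K+1}$, then there is a point $x'$ with

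$$|x'-x|\le\delta\rho^{-K}\qquad\text{and}\qquad f(x)g(x')\ge0.$$

Within a rigid family, sign changes move at most linearly in the size of a perturbation, however degenerate the zeros are. Only the perturbation near $x$ matters. This locality is needed because each arm will be observed mainly where it is optimal. Rigidity persists when $S$ shrinks or $K$ grows.

**Proposition 2.** *The nonzero functions in $\mathcal C_M$ form a countable union of families, each $K$-rigid on $X$ for some $K$.*

For finite-dimensional analytic families, related statements belong to the theory of Lipschitz equisingularity (Parusiński, 1994). Proposition 2 concerns a whole infinite-dimensional class.

We prove it by following the dependence on $f$ through a resolution of singularities, a tool used in statistics by Watanabe (2009). The weighted resolution algorithm is due to McQuillan (2020) and Abramovich, Temkin and Włodarczyk (2024). The auxiliary variable $s$ below follows Włodarczyk (2022), and a presentation through Newton polyhedra is given by Brais (2025). Lemmas S1 and S2 adapt that algorithm. We prove them in full because we need the quasianalytic case and explicit local formulas for the coordinates.

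*Quasianalytic germs.* Let $\mathcal Q$ consist of the germs, in any number of variables, that satisfy (1.3) for some shifted sequence $(M_{r+l})_r$. We use the following facts from Rolin, Speissegger and Wilkie (2003) and Bierstone and Milman (2004).

- $\mathcal Q$ contains the polynomials. It is closed under sums, products, reciprocals of nonvanishing germs, composition, differentiation, and inversion of local diffeomorphisms.
- A germ in $\mathcal Q$ with zero Taylor series is zero.
- If the Taylor series of a germ in $\mathcal Q$ is divisible by a coordinate, then so is the germ, and the quotient is in $\mathcal Q$.

*Weights.* A *weight* is a vector $v$ with $v_1\ge\dots\ge v_p\ge0$. Weights are ordered lexicographically by $\prec$. Given formal coordinates $z$ centered at a point $b$, let $\operatorname{ord}_{z,v}f$ be the least value of $v\cdot\alpha$ over the monomials $z^\alpha$ in the Taylor series of $f$. Call $v$ *admissible* for $f$ at $b$ if $\operatorname{ord}_{z,v}f\ge1$ for some $z$.

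**Lemma S1.** *(a) Suppose $h(b)=0$, $\operatorname{ord}_{z,v}h\ge v_i$, and $h$ contains the monomial $z_i$. Then replacing the coordinate $z_i$ by $h$ does not change $\operatorname{ord}_{z,v}$.*

*(b) Let $v$ be admissible for $f$ at $a$, and let $\varphi:(\mathbb R^p,b)\to(\mathbb R^p,a)$ be smooth. Then some $v'\preceq v$ is admissible at $b$ for every smooth multiple of $f\circ\varphi$.*

*(c) Let $u_1,\dots,u_p$ be smooth coordinates near $b$, not necessarily vanishing at $b$, and let $w$ be a weight with exactly $r$ positive entries. Suppose that for each $l\le r$ there are smooth $c_{l\beta}$ with*

$$u_l=\sum_\beta c_{l\beta}\,\partial_u^\beta f,\qquad\text{summed over }\beta\text{ with }\sum_i\max(w_i,w_l)\,\beta_i\le1-w_l.\tag{S.1}$$

*If some $v\preceq w$ is admissible for $f$ at $b$, then $v=w$ and $u_1(b)=\dots=u_r(b)=0$.*

*Proof.* (a) The substitution $z_i\mapsto h$ is an automorphism $T$ of the ring of formal series. For each $t$, it maps the ideal $I=\{\operatorname{ord}_{z,v}\ge t\}$ into itself. The ring is Noetherian, so the chain $I\subset T^{-1}I\subset T^{-2}I\subset\cdots$ stabilizes. Hence $TI=I$.

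(b) Let $\operatorname{ord}_{z,v}f\ge1$ and put $\zeta_i=z_i\circ\varphi$. It suffices to find coordinates at $b$ and a weight $v'\preceq v$ for which each $\zeta_i$ has order at least $v_i$. If the differentials $d\zeta_i(b)$ with $v_i>0$ are independent, complete these $\zeta_i$ to coordinates and take $v'=v$.

Otherwise, after permuting indices of equal weight, there is an $l$ with $v_l>0$ such that $d\zeta_1,\dots,d\zeta_{l-1}$ are independent and span every $d\zeta_i$ with $v_i=v_l$. Complete $\zeta_1,\dots,\zeta_{l-1}$ to coordinates. Take $v'=(v_1,\dots,v_{l-1},t,\dots,t)$, where $t<v_l$ is at least $v_l/2$ and at least every entry of $v$ smaller than $v_l$. Linear terms then have order at least $t$, and terms of higher degree have order at least $v_l$. So each $\zeta_i$ has order at least $v_i$.

(c) Let $\operatorname{ord}_{z,v}f\ge1$ and $l\le r$. Suppose inductively that $v_i=w_i$ and $z_i=u_i$ for $i<l$. Then $v_l\le w_l$.

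By the chain rule, $\partial/\partial u_i$ is a combination of the $\partial/\partial z_j$ with $j\ge l$, plus $\partial/\partial z_i$ if $i<l$. It therefore lowers $\operatorname{ord}_{z,v}$ by at most $\max(w_i,w_l)$. Now (S.1) gives $\operatorname{ord}_{z,v}u_l\ge w_l>0$, and in particular $u_l(b)=0$.

Since $du_l$ is independent of $du_1,\dots,du_{l-1}$, the series $u_l$ contains some $z_j$ with $j\ge l$. Thus $w_l\le v_j\le v_l\le w_l$. By (a) and a transposition we may take $z_l=u_l$, which completes the induction. Finally, $v\preceq w$ forces the remaining entries of $v$ to vanish. ∎

**Lemma S2.** *Let $f\in\mathcal Q$ be a nonzero germ at $a\in\mathbb R^p$ with $f(a)=0$.*

*(a) There is a least admissible weight $w(f,a)$. The set of all weights arising in this way is countable and contains no infinite strictly increasing sequence.*

*(b) There are a local diffeomorphism $\Phi_f$ at $a$, an integer $N\ge1$, and finitely many pairs $(\chi,E)$ with the following properties.*

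1. *The components of $\Phi_f(x)$ are rational functions over $\mathbb Q$ of $x$ and finitely many $\partial^\alpha f(x)$, with denominators nonzero at $a$.*
2. *Each $\chi:\mathbb R^p\to\mathbb R^p$ is polynomial with integer coefficients, $E$ is compact, and $\chi(E)=\{\Phi_f(a)\}$. The images of arbitrary neighborhoods of the sets $E$ together cover a neighborhood of $\Phi_f(a)$.*
3. *Near $E$ we have $f\circ\Phi_f^{-1}\circ\chi=s^{2N}f_\chi$, where $s$ is the first coordinate and $f_\chi\in\mathcal Q$.*
4. *At each $e\in E$, either $f_\chi(e)\ne0$, or $f_\chi$ is a nonzero germ with $w(f_\chi,e)\succ w(f,a)$.*

*Proof.* *Construction of the coordinates.* Put $w_0=1$. At step $l\le p$, suppose that $(u_1,\dots,u_{l-1},x_l-a_l,\dots,x_p-a_p)$ are coordinates centered at $a$ in which $f$ has order at least $1$ for the weight $(w_1,\dots,w_{l-1},w_{l-1},\dots,w_{l-1})$. For $l=1$ this says that $f(a)=0$.

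Let $w_l$ be the least $t\ge0$ for which the order remains at least $1$ under $(w_1,\dots,w_{l-1},t,\dots,t)$. Stop if $w_l=0$. Otherwise

$$w_l=\max_\beta\frac{1-\sum_{i<l}w_i\beta_i}{\sum_{i\ge l}\beta_i},\tag{S.2}$$

where $\beta$ ranges over the monomials of $f$ with positive numerator. The maximum is attained because the numerator takes finitely many values. Quasianalyticity gives $w_1>0$.

Take a maximizing $\beta$, and permute $x_l,\dots,x_p$ so that $\beta_l\ge1$. Put $u_l=\partial^{\beta-e_l}f$, where $e_l$ is the $l$th unit vector and derivatives are taken in the current coordinates. Then $u_l$ has order at least $w_l$ and contains the monomial $x_l-a_l$. By Lemma S1(a) it can replace that coordinate, and the construction continues.

We end with $w=(w_1,\dots,w_r,0,\dots,0)$ and $\Phi_f=(u_1,\dots,u_p)$, where $u_i=x_i$ for $i>r$. Property 1 follows from the chain rule and Cramer's rule.

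The definition of $u_l$ has the form (S.1) in the coordinates of step $l$. All subsequent coordinate changes fix $u_1,\dots,u_{l-1}$. They express the old $i$th partial derivative through the new ones of index at least $l$, plus the new $i$th one if $i<l$. By Leibniz's rule, (S.1) therefore holds in the final coordinates.

Lemma S1(c) now shows that $w$ is the least admissible weight. Its entries are rational. By (S.2), once $w_1,\dots,w_{l-1}$ are fixed, the possible values of $w_l$ contain no infinite strictly increasing sequence. This proves (a).

*The blow-up.* Choose $N$ so that all $Nw_i$ are integers, and consider

$$f\circ\Phi_f^{-1}(s^{2Nw_1}u_1,\dots,s^{2Nw_p}u_p)$$

near the points $(s,u)=(0,b)$ with $b\in[-1,1]^r\times\{(a_{r+1},\dots,a_p)\}$. Its Taylor series at these points are divisible by $s^{2N}$, because $f$ has order at least $1$. So it equals $s^{2N}F(s,u)$ with $F\in\mathcal Q$.

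Make the same substitution in (S.1), divide by $s^{2Nw_l}$, and set $s=0$. This is legitimate because $w\cdot\beta\le1-w_l$ in every term. It shows that $F(0,\cdot)$ also satisfies identities of the form (S.1). By Lemma S1(c),

$$\text{no }v\preceq w\text{ is admissible for }F(0,\cdot)\text{ at }b\text{ when }(b_1,\dots,b_r)\ne0.\tag{S.3}$$

For each $j\le r$ and each sign, let $\chi$ be the restriction of $(s,u)\mapsto(s^{2Nw_i}u_i)_i$ to the hyperplane $u_j=\pm1$. Let $f_\chi$ be the restriction of $F$, and let $E$ be the set of the points $(0,b)$ above that lie in this hyperplane. Property 3 is immediate. A point $\eta$ near $\Phi_f(a)$ is attained with $s=\max_{i\le r}|\eta_i|^{1/(2Nw_i)}$ and $|u_i|\le1$ for $i\le r$, which gives property 2.

The germs of $f_\chi$ are nonzero, because $\chi$ is a local diffeomorphism where $s\ne0$ and $f$ vanishes on no open set near $a$. The definition of $F$ gives

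$$F(0,u)=t\,F(0,t^{-w_1}u_1,\dots,t^{-w_p}u_p).$$

Taking $t=|u_j|^{1/w_j}$ exhibits $F(0,\cdot)$, near $b$, as a smooth multiple of a pullback of $f_\chi$. By Lemma S1(b) and (S.3), no $v\preceq w$ is admissible for $f_\chi$ at any point of $E$. This is property 4. ∎

*Proof of Proposition 2.* We first prove a local statement. There is a countable collection of rigid families, each on a closed rational box, with the following property. Every nonzero germ $f\in\mathcal Q$ at any point $a$ has a representative in one of these families, and $a$ is interior to the corresponding box. We include all restrictions to smaller rational boxes and larger $K$, so the neighborhoods involved can be taken arbitrarily small.

Germs with $f(a)\ne0$ are covered by families of functions with a fixed strict sign. These are rigid, with $x'=x$. By Lemma S2(a) and induction, it suffices to cover the germs with $w(f,a)=w$, assuming that all germs of larger weight are covered.

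*Labels.* Given such a germ, apply Lemma S2(b) and write $\Psi_f=\Phi_f^{-1}$. Make the following choices in order.

1. Choose open rational boxes $U\ni a$ and $V\ni\Phi_f(a)$ such that the denominators of $\Phi_f$ do not vanish on $\overline U$, $\Phi_f$ is a diffeomorphism near $\overline U$, and $\overline V\subset\Phi_f(U)$.
2. By compactness and induction, cover the sets $E$ by the interiors of finitely many boxes $Q_l$. Each comes with a map $\chi_l$ and a family $\mathcal G_l$ from the collection, $K_0$-rigid on $Q_l$, such that $f_{\chi_l}\in\mathcal G_l$ and $\chi_l([Q_l]_{1/K_0})\subset V$.
3. Choose a closed rational box $Q\subset U$, with $a$ in its interior, such that $\Phi_f(Q)\subset\bigcup_l\chi_l(Q_l)$.
4. Put $J=K_0+2N$, and let $d$ be the highest order of a derivative in the formula for $\Phi_f$. Choose an integer $L$ with $[Q]_{1/L}\subset\Psi_f(V)$. Take it large enough to bound the reciprocals of the denominators on $U$, and the derivatives up to order $J+d+1$ of $f$ on $U$ and of $\Psi_f$ on $V$.

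The *label* of the germ consists of the formula for $\Phi_f$, the data $N,U,V,Q,K_0,L$, and the list $(\chi_l,Q_l,\mathcal G_l)$. It does not include the point $a$. There are countably many labels. We show that the functions with a given label are $K$-rigid on $Q$ for large $K$. The constants below depend only on the label.

*The estimate.* Let $f,g$ have the same label. Let $x\in Q$, $\rho\le1/K$, and $\delta=\|f-g\|_{K,[x]_\rho}\le\rho^{K+1}$. Since $\Phi_f$ and $\Phi_g$ are given by the same formula,

$$\|\Phi_f-\Phi_g\|_{J,[x]_\rho}\le C\delta.$$

For small $c$, the map $\Psi_f$ sends $W=V\cap[\Phi_f(x)]_{c\rho}$ into $[x]_\rho$. On $W$ we have

$$\Psi_f=\Psi_g\circ\big\{\mathrm{id}+(\Phi_g-\Phi_f)\circ\Psi_f\big\}.$$

Since $U$ and $V$ are convex, the chain rule and the mean value theorem give

$$\|\Psi_f-\Psi_g\|_{J,W}\le C\delta,\qquad\|f\circ\Psi_f-g\circ\Psi_g\|_{J,W}\le C\delta.\tag{S.4}$$

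Choose $l$ and $\xi\in Q_l$ with $\chi_l(\xi)=\Phi_f(x)$, and write $\chi=\chi_l$. For $\rho'=c'\rho$ with $c'$ small, $\chi$ maps $[\xi]_{2\rho'}$ into $W$. Hence $G=s^{2N}(f_\chi-g_\chi)$ satisfies $\|G\|_{J,[\xi]_{2\rho'}}\le C\delta$. If the cube $[\xi]_{2\rho'}$ meets $\{s=0\}$, then on it

$$(f_\chi-g_\chi)(s,\cdot)=\int_0^1\frac{(1-t)^{2N-1}}{(2N-1)!}\,(\partial_s^{2N}G)(ts,\cdot)\,dt.$$

If it does not, then $|s|\ge\rho'$ on $[\xi]_{\rho'}$, and we divide by $s^{2N}$ directly. In both cases

$$\|f_\chi-g_\chi\|_{K_0,[\xi]_{\rho'}}\le C\delta\rho^{-J}.$$

For large $K$ the right side is at most $(\rho')^{K_0+1}$. Rigidity of $\mathcal G_l$ then gives $\xi'$ with $|\xi'-\xi|\le C\delta\rho^{-J-K_0}$ and $f_\chi(\xi)g_\chi(\xi')\ge0$.

Put $x'=\Psi_g(\chi(\xi'))$. Since $s^{2N}\ge0$, we have $f(x)g(x')\ge0$. By (S.4), $|x'-x|\le C\delta\rho^{-J-K_0}$, which is at most $\delta\rho^{-K}$ for large $K$. This proves the local statement.

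A nonzero $f\in\mathcal C_M$ has a nonzero germ at every point of $X$, so finitely many of the resulting boxes cover $X$. Group the functions by this finite list of rigid families and by a sufficiently large $K$. There are countably many groups, and each is $K$-rigid on $X$. ∎

## S2 Proofs of Proposition 1 and Theorems 1 and 2

*Geometry of the optimal regions.* If $j$ is the smallest index among the arms with mean function $\mu_j$, put

$$\Omega_j(\mu)=\{x\in(0,1)^p:\ \mu_j(x)>\mu_i(x)\text{ for all }i\text{ with }\mu_i\not\equiv\mu_j\}.$$

Otherwise put $\Omega_j(\mu)=\emptyset$. Call arm $j$ *active* if $\Omega_j(\mu)\ne\emptyset$.

Under (1.4), the restrictions to compact boxes of functions in the class generate an o-minimal structure (Rolin, Speissegger and Wilkie, 2003). We use two known facts about sets definable in it.

**(F1)** A bounded definable set $Z$ with empty interior satisfies $\operatorname{vol}[Z]_\eta\le C\eta$ for $0<\eta\le1$ (Yomdin and Comte, 2004, Chapter 5).

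This applies to the zeros of each nonzero difference $\mu_j-\mu_i$. In particular, $\Omega_j(\mu)$, its closure and $\{\pi_\mu=j\}$ agree up to null sets.

**(F2)** The closure $E$ of a nonempty bounded open definable set is uniformly polynomially cuspidal. This means that each $x\in E$ equals $\gamma(0)$ for a polynomial curve $\gamma$ of bounded degree with $\operatorname{dist}(\gamma(t),E^c)\ge ct^m$ on $[0,1]$, where $c$ and $m$ do not depend on $x$. Consequently there is an $r$ such that $\sup_E|\partial_iP|\le D^r\sup_E|P|$ for all $D\ge2$ and all polynomials $P$ of degree at most $D$.

The analytic case of (F2) and the Markov inequality are due to Pawłucki and Pleśniak (1986). The quasianalytic case is due to Pierzchała (2005).

If $\sup_E|P|=1$, Taylor's formula and (F2) give $|P(x')-P(x)|\le\exp(pD^r|x'-x|)-1$ for $x\in E$. Thus $|P|\le3/2$ on $[E]_{cD^{-r}}$, and $|P|\ge1/2$ within distance $cD^{-r}$ of a maximizer on $E$. The curves in (F2) are uniformly Lipschitz, so the latter cube meets $E$ in volume at least $c'D^{-rmp}$. It follows that, for each active $j$ and all sufficiently large $K$,

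$$\sup_{[\Omega_j(\mu)]_\rho}|P|\le D^K\|P\|_{L^2(\Omega_j(\mu))},\qquad\rho=D^{-K},\quad\deg P\le D,\quad D\ge2.\tag{S.5}$$

*The pieces.* By Proposition 2, (F1) and (S.5), we can divide $\mathcal C_M^k$ into countably many sets $\mathcal F$, each with an integer $K$ such that the following hold throughout $\mathcal F$.

- The bound (1.3) holds on a neighborhood of $[X]_{1/K}$ with $A=K$.
- The active arms, and the pairs of identical arms, do not depend on $\mu$.
- For every other pair, the family $\{\mu_j-\mu_i:\mu\in\mathcal F\}$ is $K$-rigid on $X$. The zero set of each member in $[X]_{1/K}$ satisfies (F1) with $C=K$.
- Inequality (S.5) holds.

Each piece is relatively compact by the Arzelà–Ascoli theorem.

**Lemma S3.** *Let $\mu,\nu\in\mathcal F$ and $0<\rho\le1/K$. Put $S_j=\Omega_j(\mu)\cup\Omega_j(\nu)$ and $\delta=2\max_{j\text{ active}}\|\mu_j-\nu_j\|_{K,[S_j]_\rho}$. Then*

$$\operatorname{vol}\{\pi_\mu\ne\pi_\nu\}\le k^2K\delta\rho^{-K-1},\qquad\ell(\mu,\nu)\le\delta\operatorname{vol}\{\pi_\mu\ne\pi_\nu\}.$$

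*Proof.* Almost every $x$ with $\pi_\mu(x)=j\ne i=\pi_\nu(x)$ lies in $\Omega_j(\mu)\cap\Omega_i(\nu)$, and hence in $S_j\cap S_i$. For $f=\mu_j-\mu_i$ and $g=\nu_j-\nu_i$ we then have $f(x)>0>g(x)$ and $\|f-g\|_{K,[x]_\rho}\le\delta$. The loss at $x$ is $f(x)\le\delta$, which gives the second bound.

The first bound is trivial if $\delta>\rho^{K+1}$. Otherwise rigidity, with the roles of $f$ and $g$ exchanged, gives a point $x'$ within $\delta\rho^{-K}$ of $x$ with $f(x')\le0$. So $x$ is within that distance of a zero of $f$. Apply (F1) and sum over the pairs $(i,j)$. ∎

*Proof of Proposition 1.* Let $e_D$ be the supremum, over $\mu\in\mathcal F$ and $j$, of the distance in $\|\cdot\|_{K,[X]_{1/K}}$ from $\mu_j$ to the polynomials of degree at most $D$. Truncating Chebyshev expansions shows that $e_D=O(D^{-s})$ for every $s$, and that $e_D=O(e^{-cD})$ in the analytic case. Let $D_m$ be the least $D\ge m+2$ with $e_D\le2^{-m}$. It has the stated growth.

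For large $m$, the degree-$D_m$ approximants of a $2^{-m/2}$-separated set are $2^{-m/2-1}$-separated. They lie in a ball of fixed radius in a normed space of dimension at most $k(D_m+1)^p$. A volume comparison proves (a). This argument does not use (1.4).

For (b), continuity in $\mu$ lets us assume $\mu\in\mathcal F$. Write $D=D_m$ and $d=\max_j\|\mu_j-\nu_j\|_{L^2(S_j)}$, and take $\rho=D^{-K}$ in Lemma S3. Approximate $\mu_j-\nu_j$ within $2e_D$ by a polynomial $P$. Inequality (S.5), followed by the classical Markov inequality on the cubes $[x]_\rho$, gives

$$\|P\|_{K,[S_j]_\rho}\le(D^2/\rho)^KD^K(d+2e_D).$$

Hence there is a constant $b$, depending only on $K$ and $k$, such that for every pair in $\mathcal F$,

$$\delta\le D^b(d+e_D),\qquad\operatorname{vol}\{\pi_\mu\ne\pi_\nu\}\le D^b(d+e_D).\tag{S.6}$$

Put $\kappa=3b+5$. For large $m$ we have $e_D\le D^{-\kappa}$. Apply (S.6) to the pairs $(\mu,\lambda)$ and $(\nu,\lambda)$, whose $L^2$ distances are at most $2D^{-\kappa}$. This shows that $S_j\setminus\Omega_j(\lambda)$ has volume at most $6D^{b-\kappa}$. Splitting the integral over $S_j$, and using (S.6) for $(\mu,\nu)$, we get

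$$d^2\le\|\mu-\nu\|_\lambda^2+6D^{3b-\kappa}(d+e_D)^2\le\|\mu-\nu\|_\lambda^2+\tfrac12(d^2+e_D^2).$$

Thus $d^2\le2\|\mu-\nu\|_\lambda^2+e_D^2$. By Lemma S3 and (S.6),

$$\ell(\mu,\nu)\le D^{2b}(d+e_D)^2\le4D^{2b}\left(\|\mu-\nu\|_\lambda^2+e_D^2\right),$$

which implies (2.2). ∎

*A standard bound for least squares.* Consider $n$ i.i.d. triples $(x_t,\phi_t,y_t)$, and let $\hat\nu$ be the least squares estimate in a finite set of uniformly bounded mean vectors. Suppose the set contains $\nu^\circ$ with $|\nu^\circ_\phi(x)-\mu_\phi(x)|\le n^{-1/2}$ almost surely. Then for each $\nu$ in the set,

$$\mathbb P(\hat\nu=\nu)\le C\exp\{-cn\,\mathbb E(\nu_\phi(x)-\mu_\phi(x))^2\}.\tag{S.7}$$

To see this, put $h=\nu_\phi(x)-\mu_\phi(x)$, $h_\circ=\nu^\circ_\phi(x)-\mu_\phi(x)$ and $s=1/(8\sigma^2)$. Condition (b) of Section 1.3 gives

$$\mathbb E\left[e^{s\{(y-\nu^\circ_\phi(x))^2-(y-\nu_\phi(x))^2\}}\,\middle|\,x,\phi\right]\le e^{-sh^2/2+3sh_\circ^2/2}.$$

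Since $h$ is bounded, $\mathbb Ee^{-sh^2/2}\le1-c\,\mathbb Eh^2$. Multiplying over the observations and applying Markov's inequality proves (S.7).

*Proof of Lemma 1.* There are $O(\omega_n\log n)$ pilot rounds by time $n$. Also $N_m/m\to\infty$, $\tau_m\to0$ and $N_m\tau_m^2/m\to\infty$.

Some $\nu\in\mathcal F_{i^*}$ is within $\tau_m/2$ of $\mu$. It fails (2.3) with probability at most $2k(m+1)^pe^{-cN_m\tau_m^2}=O(4^{-m})$.

Now let $i<i^*$. Since polynomials are dense, each $\nu\in\overline{\mathcal F_i}$ has a pair $(j,\alpha)$ with

$$c_\nu=k^{-1}\Big|\int x^\alpha(\mu_j-\nu_j)\,dH\Big|>0.$$

Cover the compact set $\overline{\mathcal F_i}$ by finitely many balls with centers $\nu$ and radii $c_\nu/3$. Except with probability $O(e^{-cN_m})$, the corresponding statistic in (2.3) exceeds $2c_\nu/3$ at every center. The statistic is $1$-Lipschitz in $\nu$, so for large $m$ no member of $\mathcal F_i$ then passes.

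Hence $\mathbb P(i_m\ne i^*)=O(4^{-m})$, and the expected number of rounds given to other rules is finite. The assignment of rounds depends only on the pilot data. Conditionally on those data, $\psi_{i^*}$ faces an ordinary run of at most $n$ rounds. ∎

*Proof of Theorems 1(i) and 2(i).* By Lemma 1, it suffices to bound the regret of $\psi_{\mathcal F}$ when $\mu\in\overline{\mathcal F}$.

Given the earlier epochs, the observations of epoch $m$ are i.i.d., and $\mathcal N_m$ contains a point within $2^{-m/2}$ of $\mu$. Use (S.7), Proposition 1(a) and the lower bound on the density of $H$. With probability at least $1-2^{-m}$,

$$\|\nu^{m+1}-\mu\|_{\nu^m}^2+\epsilon_m\|\nu^{m+1}-\mu\|_2^2\le C2^{-m}D_m^{p+1}.\tag{S.8}$$

For large $m$, (S.8) and the choice of $\epsilon_m$ imply $\|\nu^{m+1}-\mu\|_2<D_{m+1}^{-\kappa}$. If (S.8) holds for both $m-1$ and $m$, Proposition 1(b) applies with $\lambda=\nu^m$ and $\nu=\nu^{m+1}$. It gives

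$$\ell(\mu,\nu^{m+1})\le C2^{-m}D_m^{\kappa+p+1}.$$

The density of $H$ is bounded above, so the greedy rounds of epoch $m+1$ have expected regret $O(D_m^{\kappa+p+1})$, including the failure events. Its random rounds contribute $O(D_{m+2}^{2\kappa+p+2})$. With $m=\lceil\log_2n\rceil$, summing over epochs gives

$$R_n(\mu)=O\big(m\,D_{m+2}^{2\kappa+p+2}\big).$$

This is $n^{o(1)}$ in general, and $O((\log n)^{2\kappa+p+3})$ for the analytic class. ∎

*Proof of the upper bound in Theorem 1(ii).* Here (1.4) is not assumed. Let $\mathcal F_K$ consist of the mean vectors that satisfy (1.3) near $[X]_{1/K}$ with $A=K$. As in Proposition 1(a), it has $2^{-m/2}$-nets $\mathcal N_m$ with $\log|\mathcal N_m|\le2^{o(m)}$.

The Exp4 algorithm has regret $O(\sqrt{nk\log N})$ against $N\ge2$ policies when rewards lie in $[0,1]$ (Auer et al., 2002). In epoch $m$, run it on the policies $\pi_\nu$, $\nu\in\mathcal N_m$, with rewards clipped to $[-m,m]$ and rescaled. The net costs $O(2^{m/2})$, clipping costs $O(1)$, and Exp4 costs at most $2^{m/2+o(m)}$. Sum over epochs and apply Lemma 1 with $\omega_n=\log n$. ∎

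*Proof of Theorem 2(ii).* We may assume $\gamma>0$. Fix an integer $d>\gamma+1$. Let $u$ range over the functions that are holomorphic in $\{|z|<2\}$, real on the real axis, and satisfy $|u-\frac12|\le\frac14$. This set is complete in the supremum norm. For $x=(x_1,\dots,x_p)$ put

$$\mu_1^u=0,\qquad\mu_2^u(x)=x_1^{2d}u(x_1)-x_2^2.$$

Suppose the regret is $O((\log n)^\gamma)$ for every $u$. By the category principle, this bound is uniform near some $u$ with $\sup|u-\frac12|<\frac14$. Let $D=\lfloor\frac14\log n\rfloor$ and

$$u_n(z)=u(z)+n^{-1/2}D^{2d}(1-z)^D.$$

Then $u_n\to u$, because $3^D\le n^{0.3}$.

The difference $\varepsilon(x_1)=\mu_2^{u_n}-\mu_2^u$ lies between $0$ and $Cn^{-1/2}$, so $I_n\le C$ in (2.1). For $1/D\le x_1\le2/D$ it is at least $cn^{-1/2}$. For such $x_1$ and large $n$, the set of $x_2$ with

$$\varepsilon/3\le x_2^2-x_1^{2d}u(x_1)\le2\varepsilon/3$$

has length at least $c\,\varepsilon D^d$. On this set the integrand of $\Gamma$ is at least $\varepsilon/3$. Hence $\Gamma\ge cD^{d-1}/n$. By (2.1) the two regrets add up to at least $c(\log n)^{d-1}$, a contradiction. ∎

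## S3 Analytic families and proof of Theorem 3

*Equivalence of norms.* We use the Bautin ideal argument (see Roytwarf and Yomdin, 1997). Fix $\theta_0\in\Theta$. The functions

$$G_j(\theta,\theta',x)=\mu_j^\theta(x)-\mu_j^{\theta'}(x)$$

extend to bounded holomorphic functions for $(\theta,\theta')$ near $(\theta_0,\theta_0)$ and $x$ in a connected open complex neighborhood $\widetilde X$ of $X$. The ring of holomorphic germs at $(\theta_0,\theta_0)$ is Noetherian. So there are points $\xi_1,\dots,\xi_N\in\widetilde X$ such that, for each $j$, the germs $G_j(\cdot,\cdot,\xi_i)$ generate an ideal containing every $G_j(\cdot,\cdot,x)$ with $x\in\widetilde X$.

Cartan's division theorem (Gunning and Rossi, 1965, Section II.D) provides a polydisc with the following property. Every function holomorphic on the original neighborhood whose germ is in the ideal is a combination of the generators on the polydisc, with coefficients bounded by a constant times its supremum norm. Consequently, for all $\theta,\theta'$ in some neighborhood of $\theta_0$, the difference $h=\mu_j^\theta-\mu_j^{\theta'}$ satisfies

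$$\sup_{\widetilde X}|h|\le C\max_i|h(\xi_i)|.$$

The nonzero differences, normalized by $\max_i|h(\xi_i)|=1$, therefore form a normal family with no zero limit. No limit can vanish on a real cube. Together with Cauchy's estimates, this shows that for every $K$, every cube $U\subset X$ and a small fixed $\rho>0$,

$$\|h\|_{K,[X]_\rho}\le C\max_i|h(\xi_i)|\le C'\|h\|_{L^2(U)}.\tag{S.9}$$

*Proof of Theorem 3(i).* Cover $\Theta$ by countably many such neighborhoods, and intersect the corresponding sets of mean vectors with the pieces of S2 for the analytic class. Subdivide further by fixing, for each active arm $j$, a rational cube $U_j\subset\Omega_j(\mu)$. Let $\mathcal F$ be one of the resulting countably many sets, and put

$$|h|_*=\max_{j\text{ active}}\ \sup_X|h_j|.$$

Lemma S3 with a fixed $\rho$, together with (S.9), gives for $\mu,\nu,\lambda\in\mathcal F$

$$\ell(\mu,\nu)\le C|\mu-\nu|_*^2,\qquad|\mu-\nu|_*\le C\|\mu-\nu\|_\lambda.\tag{S.10}$$

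The second inequality uses $U_j\subset\Omega_j(\lambda)$. Both inequalities extend by continuity to $\mu\in\overline{\mathcal F}$.

Run $\psi_{\mathcal F}$ with $\epsilon_m=0$, taking $\mathcal N_m$ to be a maximal $2^{-m/2}$-separated set for $|\cdot|_*$. Almost surely only active arms are pulled. By (S.9), evaluation at the points $\xi_i$ embeds $(\mathcal F,|\cdot|_*)$ with bounded distortion in a Euclidean space of dimension at most $2kN$. Hence, for each integer $i\ge1$, at most $Ci^{2kN}$ points of $\mathcal N_m$ lie within $i2^{-m/2}$ of $\mu$. By (S.7) and (S.10),

$$\mathbb E\,\ell(\mu,\nu^{m+1})\le C2^{-m}\sum_{i\ge1}i^{2kN+2}e^{-c(i-1)^2}=O(2^{-m}).$$

Each epoch thus has bounded expected regret, so this rule has regret $O(\log n)$ at every $\mu\in\overline{\mathcal F}$. Lemma 1 completes the proof. ∎

*Proof of Theorem 3(ii).* Under $\mu^0$, a pull of arm 2 at $x$ costs $x^2$ and carries information $\theta^2x^2/2$ against $\mu^\theta$. Hence $I_n=\theta^2R_n(\mu^0)/2$ in (2.1), and $\Gamma>0$ for every $\theta>0$. For a uniformly good rule the left side of (2.1) is at most $n^{o(1)}$. Therefore

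$$\liminf_{n\to\infty}\frac{R_n(\mu^0)}{\log n}\ge\frac2{\theta^2}.$$

Let $\theta\downarrow0$. ∎

*Proof of Theorem 3(iii).* Suppose the contrary. By the category principle, $R_n(\mu^\theta)\le Cn^a$ uniformly on an interval. Compare $\theta$ and $\theta+\delta$ in this interval, with $\delta=n^{-1/3}$.

The two sets of means differ by at most $\delta$ everywhere. When $|x-\theta|>\delta$, they agree on the optimal arm, and the other arm has gap at least $\delta$. Hence

$$2I_n\le\delta R_n(\mu^\theta)+2n\delta^3=O(1).$$

Also $\Gamma=\delta^2/4$. By (2.1) the two regrets add up to at least $cn^{1/3}$, a contradiction. ∎

## Additional References

Abramovich, D., Temkin, M. and Włodarczyk, J. (2024). Functorial embedded resolution via weighted blowings up. *Algebra Number Theory* **18**, 1557–1587.

Auer, P., Cesa-Bianchi, N., Freund, Y. and Schapire, R. E. (2002). The nonstochastic multiarmed bandit problem. *SIAM J. Comput.* **32**, 48–77.

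Bierstone, E. and Milman, P. D. (2004). Resolution of singularities in Denjoy–Carleman classes. *Selecta Math.* **10**, 1–28.

Brais, M. J.-L. (2025). Streamlining resolution of singularities with weighted blow-ups. Preprint.

Gunning, R. C. and Rossi, H. (1965). *Analytic Functions of Several Complex Variables*. Prentice-Hall.

McQuillan, M. (2020). Very functorial, very fast, and very easy resolution of singularities. *Geom. Funct. Anal.* **30**, 858–909.

Parusiński, A. (1994). Lipschitz stratification of subanalytic sets. *Ann. Sci. École Norm. Sup.* **27**, 661–696.

Pawłucki, W. and Pleśniak, W. (1986). Markov's inequality and $C^\infty$ functions on sets with polynomial cusps. *Math. Ann.* **275**, 467–480.

Pierzchała, R. (2005). UPC condition in polynomially bounded o-minimal structures. *J. Approx. Theory* **132**, 25–33.

Rolin, J.-P., Speissegger, P. and Wilkie, A. J. (2003). Quasianalytic Denjoy–Carleman classes and o-minimality. *J. Amer. Math. Soc.* **16**, 751–777.

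Roytwarf, N. and Yomdin, Y. (1997). Bernstein classes. *Ann. Inst. Fourier* **47**, 825–858.

Watanabe, S. (2009). *Algebraic Geometry and Statistical Learning Theory*. Cambridge University Press.

Włodarczyk, J. (2022). Functorial resolution by torus actions. arXiv:2203.03090.

Yomdin, Y. and Comte, G. (2004). *Tame Geometry with Application in Smooth Analysis*. Lecture Notes in Mathematics 1834, Springer.
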